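# A Short Proof of the Hardness of Approximating the Minimum Consistent OBDD

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum consistent OBDD problem asks for a smallest ordered binary decision diagram, under a fixed variable ordering, that agrees with given positive and negative examples. Hirata, Shimozono and Shinohara proved that, for some $\epsilon>0$, it has no polynomial time approximation within the ratio $n^\epsilon$ unless P=NP, where $n$ is the number of variables. Their proof depends on the non-approximability of the chromatic number, and hence on the PCP theorem. We give a short elementary proof whose only external ingredient is the NP-completeness of 3-colorability. It consists of one explicit diagram and one pigeonhole argument, and it works for every constant exponent.

## 1 Introduction

An ordered binary decision diagram (OBDD) [1] evaluates a Boolean function by reading its variables in a prescribed order, each at most once. When the function is known only on a list of examples, many diagrams fit the data, and a learner would like to find a small one. This is the *minimum consistent OBDD problem*.

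Takenaga and Yajima [15] showed that its decision version is NP-complete. Hirata, Shimozono and Shinohara [7] proved that, for some $\epsilon>0$, the optimum cannot be approximated within $n^\epsilon$ in polynomial time unless P=NP. They encode a graph so that each color class costs one long path in the diagram. They then apply the theorem of Lund and Yannakakis [9] that the chromatic number is hard to approximate.

Other reductions from graph coloring were given by Sauerhoff and Wegener [13], for partial functions specified by OBDDs, and by Kristensen and Miltersen [8], for full tables with don't-care entries. For the related class of acyclic deterministic finite automata (DFAs), non-approximability was shown by Shimozono *et al.* [14], Chalermsook *et al.* [2] and, recently, Dumitru *et al.* [3].

Several of these reductions are short. However, every proof of the OBDD theorem that we know transfers a gap already established for the chromatic number [9, 16], so the complete argument includes the PCP theorem and further work on top of it. The hardness result of Pitt and Warmuth [11] for general DFAs needs no PCPs, but it uses cycles, which OBDDs do not have.

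In this paper, we create the gap directly from 3-colorability. An example is a sequence of blocks, each consisting of three parts of $t$ bits. A vertex of the graph is a boundary between two blocks, and its color names the part that the diagram forgets at that boundary. If the graph is 3-colorable, about $2t$ bits of memory suffice. If it is not, about $3t$ bits are necessary. The sizes in the two cases are therefore roughly $4^t$ and $8^t$, and we are free to choose $t$.

The tools are familiar. Exchanging two prefixes that reach the same node is the Myhill–Nerode argument, and comparing distant bits is a standard way to force a large OBDD. A negative example that can be detected at any one of several places appears in the set cover reduction of [5, 7]. Hirahara [6], in a PCP-based reduction for learning programs, attaches long strings to choices so that a small hypothesis can know only some of them. Ramya and Shastri [12] magnify a gap in the exponent of the width by taking parallel copies, for the different problem of ordering the variables of an algebraic branching program. We have not found the reduction below in the literature.

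## 2 The Minimum Consistent OBDD Problem

We fix the notation and state the two facts that the proof uses.

**Definition 1.** An *OBDD* over $x_1<\cdots<x_n$ is a rooted directed acyclic graph with terminal nodes labeled 0 and 1. Each internal node is labeled with a variable and has one outgoing arc for each value of that variable. Along every path the variables appear in strictly increasing order. The output $D(w)$ of an OBDD $D$ on $w\in\{0,1\}^n$ is the label of the terminal reached by following the arcs selected by $w$. The *size* of $D$ is its number of internal nodes.

Merging terminals with equal labels changes neither the size nor the outputs. We may thus assume that an OBDD of size $s$ has at most $s+2$ nodes in all.

**Definition 2.** MINIMUM CONSISTENT OBDD

*Instance:* Disjoint sets $P,N\subseteq\{0,1\}^n$, given as lists.

*Solution:* An OBDD $D$ over $x_1<\cdots<x_n$ that is *consistent* with $P$ and $N$, meaning that it outputs 1 on $P$ and 0 on $N$.

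*Cost:* The size of $D$.

We write $opt$ for the minimum cost. An algorithm approximates the problem *within the ratio* $r$ if it always returns a solution of cost at most $r\cdot opt$.

For a string $u$ of length $p\le n$, follow $u$ from the root until reaching a terminal or a node labeled $x_q$ with $q>p$. Denote this node by $D[u]$. The computation from $D[u]$ reads none of the first $p$ variables. Hence, for $u,u'\in\{0,1\}^p$ and $z\in\{0,1\}^{n-p}$,

$$D[u]=D[u']\quad\Longrightarrow\quad D(uz)=D(u'z). \tag{1}$$

A *3-coloring* of a simple graph $G=(V,E)$ is a mapping $f:V\to\{0,1,2\}$ with $f(i)\ne f(j)$ for every edge $\{i,j\}$. Deciding whether a graph has a 3-coloring is NP-complete [4].

## 3 Hardness of Approximation

Let $G=(V,E)$ be a graph with $V=\{1,\dots,m\}$, and let $t$ be a positive integer. A *block* is a string in $\{0,1\}^{3t}$. We give position $q$ of a string the *color* $q\bmod 3$. For a block $a$ and a color $k$, let $a|_k$ be the sequence of the $t$ bits of $a$ at positions of color $k$. Thus two blocks differ if and only if they differ in some color. We write $a^i$ for the concatenation of $i$ copies of $a$.

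Each example consists of $m+1$ blocks, so the number of variables is $n=3t(m+1)$. With $a,b,c$ ranging over all blocks, define

$$
\begin{aligned}
P&=\{\,b^{m+1}\,\},\\
N&=\{\,a^{i}\,b^{j-i}\,c^{m+1-j}\ \mid\ \{i,j\}\in E,\ i<j,\ \text{and some color } k \text{ has } a|_k\ne b|_k \text{ and } c|_k\ne b|_k\,\}.
\end{aligned}
$$

Think of vertex $i$ as the boundary after the $i$th block. A positive example never changes from one block to the next. A negative example changes at the two ends of an edge, and the two changes involve a common color. In particular, $P$ and $N$ are disjoint. Also, $|P|=2^{3t}$ and $|N|\le m^2 2^{9t}$.

**Lemma 1.** If $G$ is 3-colorable, then some OBDD of size at most $2n\cdot4^t$ is consistent with $P$ and $N$.

*Proof.* Let $f$ be a 3-coloring. Accept a sequence of blocks $w_1\cdots w_{m+1}$ if and only if

$$w_i|_k=w_{i+1}|_k\qquad\text{for all } i\in V \text{ and all colors } k\ne f(i). \tag{2}$$

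Every positive example satisfies (2). For a negative example with edge $\{i,j\}$ and color $k$, at least one of $f(i)$ and $f(j)$ differs from $k$, and (2) fails at that vertex.

It remains to test (2) with a small OBDD. Call a position *checked* if it lies in the $i$th block for some $i\le m$ and its color is not $f(i)$. Then (2) says that $x_q=x_{q+3t}$ for every checked position $q$. To test this from left to right, it suffices to remember the checked bits among the last $3t$ bits read. Any $3t$ consecutive positions contain at least $t-1$ triples of the form $\{3h+1,3h+2,3h+3\}$. Each such triple lies in one block and so contains an unchecked position. Hence at most $2t+1$ bits are remembered at any time.

Take one node for each variable and each possible content of the memory just before that variable is read. The arcs update the memory. They lead to the 0-terminal when a comparison fails, and to the 1-terminal when the input ends without a failure. This OBDD has at most $n\cdot2^{2t+1}$ internal nodes. □

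**Lemma 2.** If an OBDD $D$ of size $s$ is consistent with $P$ and $N$, and $m(s+2)<8^t$, then $G$ is 3-colorable.

*Proof.* Call a block $b$ *isolated at* $i\in V$ if no block $a\ne b$ satisfies $D[a^i]=D[b^i]$. Distinct blocks isolated at $i$ lead to distinct nodes, so there are at most $s+2$ of them. Since there are $8^t>m(s+2)$ blocks, some block $b$ is isolated at no vertex. Fix such a $b$.

For each $i\in V$, choose a block $a_i\ne b$ with $D[(a_i)^i]=D[b^i]$, and let $f(i)$ be a color in which $a_i$ differs from $b$. We claim that $f$ is a 3-coloring.

Suppose that an edge $\{i,j\}$ with $i<j$ has $f(i)=f(j)$, and put $a=a_i$ and $c=a_j$. Then $a^i\,b^{j-i}\,c^{m+1-j}\in N$. But by (1) we may replace the prefix $a^i$ by $b^i$, and then the prefix $b^j$ by $c^j$, which gives

$$D(a^i\,b^{j-i}\,c^{m+1-j})=D(b^{j}\,c^{m+1-j})=D(c^{m+1})=1.$$

This contradicts the consistency of $D$. □

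The main theorem of [7] now follows, with an arbitrary exponent.

**Theorem 1.** Let $d>0$ be any constant. Unless P=NP, no polynomial time algorithm approximates MINIMUM CONSISTENT OBDD within the ratio $n^d$, where $n$ is the number of variables.

*Proof.* Suppose that such an algorithm exists. Given a graph $G$ with $m\ge2$ vertices, put $t=\lceil(d+3)\log_2m\rceil$. Then $m^{d+3}\le2^t\le2m^{d+3}$ and $n=O(m\log m)$, so $P$ and $N$ can be listed in time polynomial in $m$. Run the algorithm on them, and let $s$ be the size of its output.

If $G$ is not 3-colorable, then $m(s+2)\ge8^t$ by Lemma 2. If $G$ is 3-colorable, then $s\le2n^{d+1}4^t$ by Lemma 1, and so

$$\frac{m(s+2)}{8^t}\ \le\ \frac{4mn^{d+1}}{2^t}\ =\ O\!\left(\frac{(\log m)^{d+1}}{m}\right).$$

This is less than 1 once $m$ exceeds a constant depending only on $d$. Smaller graphs can be handled by exhaustive search. Thus comparing $m(s+2)$ with $8^t$ decides 3-colorability in polynomial time, and P=NP. □

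## 4 A Consequence for Learning OBDDs

In learning theory, the size of a hypothesis is usually compared with the size of the target. Hirata *et al.* [7] conclude from their theorem that, for some $\epsilon>0$, an efficient learner cannot keep its hypothesis within the power $1+\epsilon$ of the target size. A different choice of $t$ gives a bound of this form for every $\epsilon<1/2$.

**Theorem 2.** Let $d\ge0$ and $0<\delta\le1/2$ be constants. Unless P=NP, no polynomial time algorithm always finds a consistent OBDD of size at most $n^d\cdot opt^{3/2-\delta}$.

*Proof.* Repeat the proof of Theorem 1 with $t=\lceil\frac{d+4}{2\delta}\log_2m\rceil$, so that $4^{\delta t}\ge m^{d+4}$. The sample still has polynomial size, and $n=O(m\log m)$. If $G$ is 3-colorable, the output has size

$$s\le n^d(2n\cdot4^t)^{3/2-\delta}\le3n^{d+2}\,8^t\,4^{-\delta t}.$$

Hence $m(s+2)/8^t\le5mn^{d+2}/m^{d+4}<1$ for large $m$. If $G$ is not 3-colorable, then $m(s+2)\ge8^t$ by Lemma 2. □

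The standard argument of Pitt and Valiant [10] carries this over to PAC-learning. Suppose that a polynomial time PAC-learner, given a bound $\sigma$ on the target size, outputs OBDDs in the fixed ordering of size at most $n^d\sigma^{3/2-\delta}$. With $t$ as in Theorem 2, run it for its polynomial time bound on the uniform distribution over $P\cup N$. Use $\sigma=2n\cdot4^t$, error parameter $1/(2|P\cup N|)$ and failure probability $1/2$. Accept if the output is consistent and its size $s$ satisfies $m(s+2)<8^t$. Large 3-colorable graphs are accepted with probability at least $1/2$, and graphs that are not 3-colorable are never accepted. Such a learner would therefore imply NP=RP.

## 5 Conclusion

We have derived the non-approximability of the minimum consistent OBDD from the NP-completeness of 3-colorability alone. The reduction is deterministic. Its lower bound applies to an arbitrary consistent diagram, so there is no need to reduce the diagram or to analyze its shape.

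In the reductions of [3, 7, 8], the size of the optimum is roughly proportional to the chromatic number, which is why they need a large gap for coloring as input. Here, every block that is isolated at no vertex yields a 3-coloring of the whole graph. Even one unavoidable monochromatic edge therefore forces all $8^t$ blocks to be isolated somewhere.

Our contribution is the proof rather than the ratio. With the non-approximability of coloring, larger ratios are available on examples of logarithmic length [2, 8]. Our construction stops at the exponent $3/2$ in Theorem 2, and we leave open whether an equally elementary argument excludes consistent OBDDs of size $opt^k$ for every constant $k$.
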